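# The Exact Cost of a Uniform Error Bound for Stochastic Kriging: Minimal Budget and Optimal Simulation Experimental Design

Claude

*Autonomous unpublished manuscript*

We determine, with its exact leading constant, the smallest simulation budget that yields a uniform error bound of half-width $h$ for stochastic kriging (SK) as $h\to0$. The minimum is taken over all sequential experiments and all predictors. The result holds on every convex body in every dimension, for every continuous positive noise variance function $V$, and for a class of kernels that includes the Matérn, inverse multiquadric and Gaussian kernels. All optimal experiments distribute their runs with limiting density proportional to $Vw$, where $w$ depends only on the kernel and the input space. For Matérn kernels $w$ is constant. For analytic kernels it is given by pluripotential theory and is unbounded at the boundary, so the usual space-filling experiments have asymptotic efficiency zero. We also find how many distinct design points an optimal experiment needs, and we show that estimating $V$ costs nothing to first order.

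CCS Concepts: • **Computing methodologies** → **Uncertainty quantification**.

Additional Key Words and Phrases: Metamodeling, Budget Allocation, Simultaneous Confidence Bands, Equilibrium Measure

## 1 Introduction

Stochastic kriging (SK) [2] approximates the mean response of a stochastic simulation by Gaussian process (GP) regression under input-dependent noise. Its user must decide how many design points to take, where to put them and how often to replicate each [6]. When the metamodel has to be accurate everywhere, the basic question is this: how many runs are needed to bring the error below $h$ on the whole input space, and how should they be spent?

Chen, Zhang, Xie and Zhang [10] constructed a uniform error bound for SK, building on [17]. From its convergence rate they derived design guidelines for a budget $B$ in dimension $d$. They recommend quasi-uniform design points, numbering $k\lesssim B^{d/2\nu}$ for kernels of finite smoothness $\nu$ and $k\lesssim(\log B)^d$ for infinitely smooth kernels. They compared allocation schemes numerically, because their analysis does not separate them. Wang and Haaland [21] also used upper bounds to support space-filling points with replications proportional to the noise variance. Recently, [20] found the order of the smallest multiplier that makes a posterior band valid for every design. Its square is $\log B$ for Matérn kernels and $\log\log B$ for the Gaussian kernel. These results do not identify the best experiment.

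Sharp results exist for related problems. Korostelev [14] found the exact minimax constant for sup-norm regression over Hölder classes. Plaskota [18] found the optimal order of the sup-norm error for integrated Brownian motion observed with noise. Le Gratiet and Garnier [16] studied the integrated mean squared error of GP regression. For polynomial regression with constant noise, optimal designs converge to the equilibrium measure of the input space as the degree grows [5, 8]. Potential theory also governs the eigenvalues of analytic kernels on an interval [22] and the widths of classes of holomorphic functions; see [3] for the latter, including the work of Zakharyuta and Nivoche.

This paper answers the question to first order for all three kernel families considered in [10]. The minimal budget is asymptotic to
$$B^*(h)=\frac{2N\log N}{h^2}\int_{\mathcal X}V(x)\,w(x)\,dx. \tag{1}$$
Here $Nw(x)$, defined in Section 2.2, is the number of degrees of freedom per unit volume that must be resolved near $x$. No sequential experiment does better. A single set of design points, chosen without reference to $V$, attains (1) for every $V$. To our knowledge the constant was not known for any of the three families, even with constant noise.

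Section 2 gives the background. Section 3 states the main theorem and reduces it to two properties, which Section 4 verifies. Section 5 draws the consequences for design and treats unknown variances. Section 6 gives examples, and Section 7 concludes. The longer proofs are in the appendices.

## 2 Background

### 2.1 Review of Stochastic Kriging

A run at $x\in\mathcal X\subset\mathbb R^d$ returns $f(x)+\varepsilon$, where $\varepsilon$ is normal with mean zero and variance $V(x)$. The noise is independent of $f$ and across runs. The response $f$ is a mean-zero GP with continuous paths and covariance
$$\Sigma_{\mathsf M}(x,x')=(2\pi)^{-d}\int e^{i\omega\cdot(x-x')}S(\omega)\,d\omega .$$
With $n_i$ replications at $x_i$, $i=1,\dots,k$, and vector of sample means $\bar{\mathcal Y}$, the SK predictor is
$$\mu(x)=\Sigma_{\mathsf M}(x,\mathbf X)^\top\big(\Sigma_{\mathsf M}(\mathbf X,\mathbf X)+\Sigma_\varepsilon\big)^{-1}\bar{\mathcal Y},\qquad \Sigma_\varepsilon=\operatorname{diag}(V(x_i)/n_i). \tag{2}$$

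We describe a design by its *precision measure* $\rho=\sum_i n_iV(x_i)^{-1}\delta_{x_i}$, so that its budget is $B=\int V\,d\rho$. Let $\mathcal H$ be the complex reproducing kernel Hilbert space on $\mathbb R^d$ with $\|g\|_{\mathcal H}^2=(2\pi)^{-d}\int|\hat g|^2/S$. For any finite measure $\rho$ on $\mathcal X$, let $c_\rho$ be the reproducing kernel for the norm
$$\|g\|_\rho^2=\|g\|_{\mathcal H}^2+\int|g|^2\,d\rho .$$
Let $Z_\rho$ be the mean-zero GP with covariance $c_\rho$, and put $\sigma_\rho^2(x)=c_\rho(x,x)$. For a design, $f-\mu$ has the law of $Z_\rho$ given the data, and $\sigma_\rho^2$ is the predictive variance. The reproducing property gives
$$\sigma_\rho(x)=\sup_{\|g\|_\rho\le1}|g(x)|,\qquad \int c_\rho(x,y)^2\,d\rho(y)\le\sigma_\rho^2(x). \tag{3}$$

The *leverage measure* is $d\ell_\rho=\sigma_\rho^2\,d\rho$. If $A_\rho$ is the operator on $\mathcal H$ with quadratic form $\int|g|^2d\rho$, then
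$$\ell_\rho(\mathcal X)=\operatorname{tr}A_\rho(I+A_\rho)^{-1}. \tag{4}$$
For a design with $k$ points this is at most $k$.

Write $q(\rho)=\mathrm P(\sup_{\mathcal X}|Z_\rho|\le h)$ for the coverage probability. Anderson's inequality [1] states that translating a centered Gaussian law cannot increase the probability of a symmetric convex set. Hence reducing the covariance can only increase coverage, and $q$ is nondecreasing in $\rho$.

An *experiment* chooses each run, and the time $B$ at which to stop, from the earlier outputs and independent randomization. It may use $V$ and $S$. A *design* is an experiment fixed in advance.

### 2.2 Notation and Assumptions

We write $\|g\|_U=\sup_U|g|$ and $\|g\|_\infty=\|g\|_{\mathcal X}$. The volume of $U$ is $|U|$, and $\mathcal P_m$ is the space of polynomials of degree at most $m$. Positive constants $c,C$ and those implicit in $\lesssim$ and $\asymp$ may depend on fixed parameters, but not on $h$ or $m$. The relation $a\sim b$ means $a/b\to1$.

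**Assumption 1.** *The set $\mathcal X$ is compact and convex with nonempty interior. The functions $V$ and $S$ are continuous and positive. For some norm $|\cdot|_*$, one of the following holds as $|\omega|\to\infty$:*

- *(F) finite smoothness: $S(\omega)\sim|\omega|_*^{-2\nu}$ with $\nu>d/2$;*
- *(I) infinite smoothness: $\log S(\omega)\sim-2|\omega|_*^{\beta}$ with $\beta>0$.*

Matérn kernels satisfy (F). Inverse multiquadrics $(c^2+|x|^2)^{-\xi}$ with $\xi>d/2$ satisfy (I) with $\beta=1$ and $|\omega|_*=c|\omega|/2$. Gaussian kernels satisfy (I) with $\beta=2$. We call the kernels with $\beta\ge1$ analytic.

Let $|y|^\circ=\max\{\omega\cdot y:|\omega|_*\le1\}$. For $0<a\le\infty$ put $\Omega_a=\{x+iy\in\mathbb C^d:|y|^\circ<a\}$. For $a<\infty$ define
$$u_a=\sup\{v:\ v\text{ plurisubharmonic on }\Omega_a,\ v\le1,\ v\le0\text{ on }\mathcal X\}.$$
Define $u_\infty$ in the same way, with $v\le1$ replaced by $v(z)\le\log(1+|z|)+O(1)$. For a norm $p$ let $D(p)=\{\omega:\omega\cdot y\le p(y)\text{ for all }y\}$. At interior points $x$ of $\mathcal X$ set
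$$p_{a,x}(y)=\lim_{t\downarrow0}\frac{u_a(x+ity)}t,\qquad w_a(x)=(2\pi)^{-d}\,|D(p_{a,x})|.$$
Lemma 4 shows that $p_{a,x}$ exists and is a norm. By [9, Theorem 1.1], which extends [4], $d!\,w_\infty$ is the density of the equilibrium measure of $\mathcal X$, and that measure has no mass on $\partial\mathcal X$. Thus
$$\int_{\mathcal X}w_\infty=1/d!. \tag{5}$$

For $\mathcal X=[-b,b]$ and $|\omega|_*=|\omega|$, with $x'=\pi x/2a$ and $b'=\pi b/2a$,
$$w_\infty(x)=\frac1{\pi\sqrt{b^2-x^2}},\qquad w_a(x)=\frac{\cosh b'}{2a\,\mathsf K(\operatorname{sech}b')\sqrt{\sinh^2b'-\sinh^2x'}}, \tag{6}$$
where $\mathsf K$ is the complete elliptic integral as a function of its modulus. Indeed, $\tanh(\pi z/2a)$ followed by an elliptic integral maps the upper half of the strip onto a rectangle, in which $u_a$ is the normalized height.

Let $L=\log(1/h)$ and $\kappa=(2\pi)^{-d}\int(1+|\omega|_*^{2\nu})^{-1}d\omega$. The *resolution* $R$ and the *density* $w$ are defined as follows.

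| Case | $R$ | $w$ |
|---|---|---|
| (F) | the large root of $2d\kappa R^{d-2\nu}\log R=h^2$ | $\kappa$ |
| (I), $\beta<1$ | $L^{1/\beta}$ | $(2\pi)^{-d}\operatorname{vol}\{\lvert\omega\rvert_*\le1\}$ |
| (I), $\beta=1$ | $L$ | $w_1$ |
| (I), $\beta>1$ | $\beta L/((\beta-1)\log L)$ | $w_\infty$ |

Finally, set $N=R^d$ and $\eta=h^2/(2\log N)$, so that (1) reads $B^*=(N/\eta)\int Vw$. Let $\pi^*$ be the probability measure on $\mathcal X$ with density proportional to $Vw$.

## 3 Minimal Budget for a Uniform Error Bound

The idea behind (1) is as follows. The error has about $N$ nearly independent values, so a bound of half-width $h$ requires a predictive variance of about $\eta$. Each degree of freedom near $x$ then costs $V(x)/\eta$ runs. The main difficulty is to rule out cheaper ways of learning about $x$, such as extrapolating an analytic response from a region of low noise.

**Theorem 1.** *Let Assumption 1 hold and let $h\to0$.*

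*(a) Consider any experiments, with runs at $x_{(1)},\dots,x_{(B)}$, and any predictors $\hat f$. For all $C,\delta>0$ and every continuous $\varphi\ge0$,*
$$\mathrm P\Big(\|\hat f-f\|_\infty\le h,\ \ B\le CB^*,\ \ \frac1{B^*}\sum_{j\le B}\varphi(x_{(j)})\le\int\varphi\,d\pi^*-\delta\Big)\to0 .$$

*(b) There are points $x_1,\dots,x_k$ and numbers $\rho_1,\dots,\rho_k>0$, depending only on $h$, $\mathcal X$ and $S$, such that for every $V$ the design $n_i=\lceil\rho_iV(x_i)\rceil$ satisfies*
$$\sum_in_i\sim B^*,\qquad \mathrm P(\|\mu-f\|_\infty\le h)\to1 .$$

*In particular, for every $\alpha\in(0,1)$, the smallest budget that achieves $\mathrm P(\|\hat f-f\|_\infty\le h)\ge1-\alpha$ is asymptotic to $B^*(h)$.*

The proof rests on two properties, established in Section 4.

**Property 1.** *Suppose that $\rho(\mathcal X)\lesssim N/\eta$ and $\liminf q(\rho)>0$ along a sequence $h\to0$. Then $\liminf(\eta/N)\int\varphi\,d\rho\ge\int\varphi w$ for every continuous $\varphi\ge0$.*

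**Property 2.** *For every $\delta>0$ there is $\delta'>0$ such that, for small $h$, some $\rho$ carried by at most $N\log N$ points satisfies $\|\sigma_\rho^2\|_\infty\le(1-\delta')\eta$ and $\rho(\mathcal X)\le(1+\delta)(N/\eta)\int w$.*

Three lemmas connect coverage with predictive variance.

**Lemma 1.** *If $\liminf q(\rho)>0$, then $\|\sigma_\rho\|_\infty\lesssim h$, and $\ell_\rho\{\sigma_\rho^2>(1+\delta)\eta\}=o(N)$ for every $\delta>0$.*

*Proof.* The first claim follows from $q(\rho)\le h/\sigma_\rho(x)$.

Choose $\gamma>0$ with $(1-\gamma)(1+\delta)>1$, and let $\varrho(x,y)$ be the correlation function of $Z_\rho$. By (3), $\int\varrho(x,y)^2d\ell_\rho(y)\le1$. Hence $\ell_\rho\{y:|\varrho(x,y)|\ge\gamma\}\le\gamma^{-2}$ for every $x$.

Suppose that the set in the statement has leverage at least $cN$ along a subsequence. Picking points one at a time, we find $M\ge c\gamma^2N$ points in it with pairwise correlations below $\gamma$. Let $\xi_0,\dots,\xi_M$ be independent standard normal variables. Slepian's inequality gives
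$$q(\rho)\le \mathrm P\Big(\sqrt\gamma\,\xi_0+\sqrt{1-\gamma}\max_{1\le i\le M}\xi_i\le\sqrt{2\log N/(1+\delta)}\Big)\to0,$$
a contradiction. □

**Lemma 2.** *There are bounded linear maps $\Pi_m:\mathcal H\to\mathcal P_m$ with $\|g-\Pi_mg\|_\infty\le\Delta_m\|g\|_{\mathcal H}$, where*
$$\Delta_m\lesssim\begin{cases}m^{d/2-\nu}&\text{under (F)},\\ \exp(-cm^\beta)&\text{if }\beta\le1,\\ \exp\big(-(1-1/\beta)\,m\log m+Cm\big)&\text{if }\beta>1.\end{cases}$$
*In particular, under (I) there is an integer $m_0\asymp R$ with $\Delta_{m_0}\le h^3$.*

*Proof.* Let $s=e\max_{\mathcal X}|x|$. In the Fourier inversion formula, replace $e^{i\omega\cdot x}$ by its Taylor polynomial of degree $m-1$ if $|\omega|\le m/s$, and by zero otherwise. By the Cauchy–Schwarz inequality we may take
$$\Delta_m^2=(2\pi)^{-d}\int\min(1,s|\omega|/m)^{2m}S(\omega)\,d\omega .$$
For the first two bounds, split the integral at $|\omega|=m/2s$. For the third, use $\int|\omega|^{2m}e^{-c|\omega|^\beta}d\omega\le e^{Cm}m^{2m/\beta}$. □

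**Lemma 3.** *If $\|\sigma_\rho^2\|_\infty\le(1-\delta)\eta$ for a fixed $\delta>0$, then $q(\rho)\to1$.*

*Proof.* We use a known construction of norming sets [7]. Let $j=\lceil\log^2m\rceil$, and let $\mathcal D_m\subset\mathcal X$ maximize the absolute Vandermonde determinant for $\mathcal P_{jm}$. Its Lagrange polynomials are bounded by one on $\mathcal X$. Interpolating $G^j$ therefore gives
$$\|G\|_\infty\le(\#\mathcal D_m)^{1/j}\|G\|_{\mathcal D_m}=(1+o(1))\|G\|_{\mathcal D_m}\quad(G\in\mathcal P_m),\qquad \#\mathcal D_m=m^{d+o(1)}. \tag{7}$$

Make the substitution of Lemma 2 in the spectral representation of $f$. This gives Gaussian polynomials $f_m\in\mathcal P_m$ with $\operatorname{Var}(f(x)-f_m(x))\le\Delta_m^2$. By (7),
$$\mathrm E\|f_{2m}-f_m\|_\infty\lesssim(\Delta_m+\Delta_{2m})\sqrt{\log m}.$$
Fix $\gamma\in(0,1)$ and take $m=\lceil R^{1+\gamma}\rceil$. Summing over $m,2m,4m,\dots$ gives $\mathrm E\operatorname{dist}(f,\mathcal P_m)=o(h)$, with distance measured in $\|\cdot\|_\infty$.

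In law, $f$ is the sum of $Z_\rho$ and an independent mean-zero process. Jensen's inequality thus gives $\mathrm E\operatorname{dist}(Z_\rho,\mathcal P_m)=o(h)$. By (7) and a union bound,
$$1-q(\rho)\le o(1)+\mathrm P\big(\|Z_\rho\|_{\mathcal D_m}>(1-\gamma)h\big)\le o(1)+N^{1+\gamma-(1-\gamma)^2/(1-\delta)+o(1)}.$$
The exponent is negative when $\gamma$ is small. □

*Proof of Theorem 1.* (a) The sampling and stopping rules contribute a factor free of $f$ to the likelihood. So, given the data, $f-\mu$ has the law of $Z_\rho$, where $\rho$ is the realized precision measure. By Anderson's inequality, the probability in (a) is at most the supremum of $q(\rho)$ over all $\rho$ with
$$\int V\,d\rho\le CB^*,\qquad \int\varphi V\,d\rho\le\Big(\int\varphi\,d\pi^*-\delta\Big)B^*.$$
Property 1, applied to $\varphi V$, shows that this supremum tends to zero.

(b) Use Property 2 and Lemma 3, and let $\delta\to0$ slowly enough. We obtain measures $\rho=\sum_i\rho_i\delta_{x_i}$ with $q(\rho)\to1$ and $\limsup(\eta/N)\rho(\mathcal X)\le\int w$. Their construction does not involve $V$. Property 1, applied to $V$ and to $\|V\|_\infty-V$, gives $\int V\,d\rho\sim B^*$. Rounding up adds at most $k=o(B^*)$ runs and does not reduce coverage.

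The last assertion follows from (b) and from (a) with $\varphi=1$. □

A band of varying width with maximum half-width $h$ lies within $h$ of its center. The theorem therefore also gives the best possible maximum half-width, the criterion used in [10]. Under (F), inverting (1) shows that this half-width satisfies
$$h^2\sim\frac{d\kappa}{\nu}\Big(\frac{\int V}{B}\Big)^{1-d/2\nu}\log B .$$
The power of $B$ is twice the one obtained from [10, Proposition 2] with $k\asymp B^{d/2\nu}$. Under (I), $h^2\sim2N(\log N)B^{-1}\int Vw$, with $L$ replaced by $\frac12\log B$ in $N$.

## 4 Analysis of the Predictive Variance

### 4.1 Finite Smoothness Case

Put $r=R^{2\nu}$. Then $\eta=\kappa R^{d-2\nu}$ and $r=\kappa N/\eta$.

**Proposition 1.** *Under (F), Properties 1 and 2 hold. In Property 2 the points may be taken to form a regular grid, with $k/N\to\infty$ as slowly as desired.*

*Proof of Property 1.* Fix $\delta\in(0,1)$ and let $\rho'=\rho+\delta r\,dx$ on $\mathcal X$. Then $q(\rho')\ge q(\rho)$ and $d\ell_{\rho'}\ge\delta r\sigma_{\rho'}^2dx$. By Lemma 1, for each $\gamma>0$ the integral of $\sigma_{\rho'}^2$ over $\{\sigma_{\rho'}^2>(1+\gamma)\eta\}$ is $o(N/r)=o(\eta)$.

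Take a real $\phi\in C_c^\infty(\operatorname{int}\mathcal X)$ with $\int\phi^2=1$, and put $g_\omega=\phi e^{i\omega\cdot x}$. Let $\langle\cdot,\cdot\rangle$ denote the $L^2$ inner product. Plancherel's theorem gives
$$(1+o(1))\eta\ge\int\phi^2\sigma_{\rho'}^2=(2\pi)^{-d}\int \mathrm E|\langle Z_{\rho'},g_\omega\rangle|^2d\omega=(2\pi)^{-d}\int\sup_{g\ne0}\frac{|\langle g,g_\omega\rangle|^2}{\|g\|_{\rho'}^2}\,d\omega. \tag{8}$$
The choice $g=g_\omega$ bounds the supremum below by $1/a(\omega)$, where
$$a(\omega)=\|g_\omega\|_{\mathcal H}^2+\int\phi^2d\rho+\delta r .$$
By dominated convergence, $\|g_\omega\|_{\mathcal H}^2\le(1+\delta)|\omega|_*^{2\nu}+C$. If $\int\phi^2d\rho\le\theta r$ along a subsequence, then for small $h$
$$(2\pi)^{-d}\int\frac{d\omega}{a(\omega)}\ge\eta\,(1+\delta)^{-d/2\nu}(\theta+2\delta)^{d/2\nu-1}. \tag{9}$$
Comparing with (8) and letting $\delta\to0$ gives $\theta\ge1$. This is Property 1 for $\phi^2$. Every continuous $\varphi\ge0$ can be approximated from below in $L^1$ by multiples of such squares.

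*Proof of Property 2.* Take the points of $t\mathbb Z^d$ in $\mathcal X$, where $tR\to0$ arbitrarily slowly. Let $\theta=1+\delta/2$. Give each point precision $\theta rt^d$, multiplied by a constant $M\ge1$ if the point is within $2\zeta$ of $\partial\mathcal X$. The total precision is $\theta r(|\mathcal X|+O(M\zeta)+o(1))$. For any real weights $a_i$,
$$\sigma_\rho^2(x)\le(2\pi)^{-d}\int\Big|1-\sum_ia_ie^{i\omega\cdot(x_i-x)}\Big|^2S(\omega)\,d\omega+\sum_i\frac{a_i^2}{\rho_i}. \tag{10}$$

First let $x$ be at distance at least $\zeta$ from the boundary. Take a real even $\psi\in C_c^\infty$ equal to one near the origin. Put $a_i=(tR)^d\check\psi(R(x_i-x))$, where $\check\psi$ is the inverse Fourier transform. Extending the first sum in (10) to the whole lattice changes it by less than any power of $1/R$.

By Poisson summation, the extended sum is $\psi(\omega/R)$ plus bounded terms supported within $O(R)$ of the points $2\pi j/t$, $j\in\mathbb Z^d\setminus\{0\}$. Those terms contribute $O(R^dt^{2\nu})=o(\eta)$ to (10). Uniformly in $x$, we obtain
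$$\sigma_\rho^2(x)\le R^{d-2\nu}\Big[(2\pi)^{-d}\int\Big(\frac{(1-\psi)^2}{|\omega|_*^{2\nu}}+\frac{\psi^2}\theta\Big)d\omega+o(1)\Big].$$
The infimum over $\psi$ of the first term in brackets is $\kappa\theta^{d/2\nu-1}<\kappa$. It is approached by approximating $\theta/(\theta+|\omega|_*^{2\nu})$. This gives the required bound away from the boundary.

Now let $x$ be within $\zeta$ of the boundary. Fix a ball $U_0\subset\mathcal X$ and put $s=b/R$ for a constant $b$. The ball $x+s(U_0-x)$ lies in $\mathcal X$, and for small $h$ it lies in the layer of increased precision. Choose the weights that fit a polynomial of degree $\lceil\nu\rceil$ by least squares to the grid points in this ball and evaluate it at $x$.

Since $t/s\to0$, the rescaled Gram matrix converges to an invertible limit. Hence $|a_i|\le C(t/s)^d$. The weights reproduce polynomials of degree $\lceil\nu\rceil$, so the modulus in (10) is at most $C\min(1,s|\omega|)^{\lceil\nu\rceil+1}$. Therefore
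$$\sigma_\rho^2(x)\le C\big(b^{2\nu-d}+M^{-1}b^{-d}\big)\eta,$$
with $C$ independent of $b$, $M$ and $\zeta$. Choose $b$ small, then $M$ large, then $\zeta$ small. □

### 4.2 Infinite Smoothness Case

Here we count functions concentrated on a given region, in the spirit of Landau [15]. The next result is a local version of the width asymptotics in [3, 22]. It is proved in Appendix A.

**Proposition 2.** *Under (I), $w$ is integrable and the following hold.*

*(i) Let $U\subset\operatorname{int}\mathcal X$ be open and let $W<\int_Uw$. For some $c>0$ and all small $h$, there is a subspace $E\subset\mathcal H$ of dimension at least $WN$ on which*
$$\|g\|_{\mathcal H}\le h^{c-1}\|g\|_\infty,\qquad\|g\|_{\mathcal X\setminus U}\le e^{-cR}\|g\|_\infty .$$

*(ii) Let $W>\int_{\mathcal X}w$. For some $c>0$ and all small $h$, there is a closed subspace of $\mathcal H$ of codimension at most $WN$ on which $\|g\|_\infty\le h^{1+c}\|g\|_{\mathcal H}$.*

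**Proposition 3.** *Under (I), Properties 1 and 2 hold. In Property 2, $\dim\mathcal P_{2m_0}\lesssim N$ points suffice.*

*Proof of Property 1.* Take $U$, $W$ and $E$ as in (i), and let $g\in E$ have $\|g\|_\infty=1$. Lemma 1 and (3) give $\|g\|_\rho^2\gtrsim h^{-2}$. On the other hand,
$$\|g\|_{\mathcal H}^2+\int_{\mathcal X\setminus U}|g|^2d\rho\lesssim h^{2c-2}+e^{-2cR}N/\eta=o(h^{-2}).$$
Thus $\int_U|g|^2d\rho=(1-o(1))\|g\|_\rho^2$ uniformly on $E$. For a basis $(g_j)$ of $E$ that is orthonormal in $\|\cdot\|_\rho$, Bessel's inequality gives $\sigma_\rho^2\ge\sum_j|g_j|^2$. Hence
$$\ell_\rho(U)\ge(1-o(1))WN. \tag{11}$$
By Lemma 1, $\ell_\rho(U)\le(1+\delta)\eta\rho(U)+o(N)$ for every $\delta>0$. So $\liminf(\eta/N)\rho(U)\ge\int_Uw$. Apply this to $U=\{\varphi>t\}\cap\operatorname{int}\mathcal X$, integrate in $t$, and use Fatou's lemma.

*Proof of Property 2.* We use a penalized form of the Kiefer–Wolfowitz construction [12]. Choose $W>\int w$ and $\delta'\in(0,1/3)$ with $W/(1-3\delta')<(1+\delta)\int w$. Put $\eta'=(1-3\delta')\eta$. Among measures on a finite set $\mathcal D\subset\mathcal X$, maximize
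$$\log\det(I+A_\rho)-\eta'\rho(\mathcal X).$$
A maximizer exists because the first term grows logarithmically. The derivative with respect to the mass at $x$ is $\sigma_\rho^2(x)-\eta'$. So $\sigma_\rho^2\le\eta'$ on $\mathcal D$, with equality on the support of $\rho$. Since $|\sigma_\rho(x)-\sigma_\rho(x')|^2\le\operatorname{Var}(f(x)-f(x'))$, a sufficiently fine $\mathcal D$ gives $\|\sigma_\rho^2\|_\infty\le(1-2\delta')\eta$.

Split the trace (4) between the subspace in (ii) and its orthogonal complement. Bound the operator by $A_\rho$ on the first and by $I$ on the second. This gives
$$\eta'\rho(\mathcal X)=\ell_\rho(\mathcal X)\le h^{2+2c}\rho(\mathcal X)+WN .$$
As $h^{2+2c}=o(\eta)$, the required bound on $\rho(\mathcal X)$ follows.

By Carathéodory's theorem, some positive measure $\tilde\rho$ with at most $\dim\mathcal P_{2m_0}$ atoms in $\mathcal D$ has the same moments as $\rho$ up to degree $2m_0$. Comparing $g$ with $\Pi_{m_0}g$ gives
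$$\big|\,\|g\|_{L^2(\tilde\rho)}-\|g\|_{L^2(\rho)}\big|\le2\rho(\mathcal X)^{1/2}h^3\|g\|_{\mathcal H}=o(1)\|g\|_{\mathcal H}.$$
By (3), $\sigma_{\tilde\rho}\sim\sigma_\rho$ uniformly. So $\tilde\rho$ has all the required properties. □

## 5 Discussion and Extension

Call a family of designs *adequate* if $\liminf_{h\to0}q(\rho)>0$, and *optimal* if in addition $B\sim B^*$.

### 5.1 Budget Allocation and the Number of Design Points

**Corollary 1.** *Suppose that the run distributions $B^{-1}\sum_in_i\delta_{x_i}$ of an adequate family converge weakly to $\pi$. Then*
$$\liminf B/B^*\ge\inf\{t:t\pi\ge\pi^*\}.$$
*The run distributions of every optimal family converge to $\pi^*$. If $\beta\ge1$ and $\pi$ has a bounded density, then $B/B^*\to\infty$.*

*Proof.* If $B/B^*\to t<\infty$ along a subsequence, Theorem 1(a) gives $t\pi\ge\pi^*$. For $t=1$ this identifies every weak limit as $\pi^*$. For $\beta\ge1$, $w$ is unbounded by Lemma 4. □

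This ranks the three allocations compared in [10]: equal, proportional to $\sqrt V$, and proportional to $V$. Consider uniformly spread points and nonconstant $V$. With a Matérn kernel only the third allocation has the optimal run distribution, and it attains $B^*$ after the boundary correction in Proposition 1. With a Gaussian or inverse multiquadric kernel, all three have asymptotic efficiency zero.

The next theorem makes precise the distinction drawn in [10] between dense and sparse designs.

**Theorem 2.** *(a) Under (F), where $N\asymp(B^*)^{d/2\nu}$, every optimal family has $k/N\to\infty$. Arbitrarily slow divergence suffices.*

*(b) Under (I), every optimal family has $\liminf k/N\ge\int w$, and some optimal family has $k\lesssim N$.*

Thus $k\lesssim B^{d/2\nu}$ always loses at least a constant factor for Matérn kernels. For the Gaussian kernel, the smallest sufficient order is $k\asymp(\log B/\log\log B)^d$. So few points cannot be quasi-uniform, however the replications are allocated.

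**Theorem 3.** *Let $\beta\ge1$, $\mathcal X=[0,1]^d$ and $\gamma\in(0,2)$. Suppose that an adequate family has $k\le N^{2-\gamma}$ points, with mutual distances $\gtrsim k^{-1/d}$. Then $B\ge B^*\exp(cR^{\gamma/2})$ for small $h$.*

Both theorems are proved in Appendix B. By Theorem 3, quasi-uniform designs on the cube with $k\lesssim(\log B)^d$ exceed the minimal budget by a factor larger than every power of $\log(1/h)$. The mechanism is the instability of approximation from equispaced samples [19].

The exponent 2 is sharp. By Markov's polynomial inequality, a regular grid of spacing $o(R^{-2})$ controls the sup norm on $\mathcal P_{m_0}$ up to a factor $1+o(1)$. By Lemma 2 and (3), it can serve as $\mathcal D$ in Proposition 3. One run at each unused grid point adds a negligible cost.

### 5.2 Impact of Noise Variance Estimation

The points $x_i$ and precisions $\rho_i$ in Theorem 1(b) do not depend on $V$, so a two-stage procedure is available.

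1. Take $\lceil1/h\rceil$ pilot runs at each $x_i$ and compute the sample variance $\widehat V_i$.
2. Take $\lceil\rho_i\widehat V_i/(1-h^{1/4})\rceil$ new runs at $x_i$. Apply (2) to their averages, with $\Sigma_\varepsilon=\operatorname{diag}(1/\rho_i)$.

**Corollary 2.** *This procedure has $B/B^*\to1$ in probability, and its uniform error is at most $h$ with probability tending to one.*

*Proof.* By the chi-squared tail bound, all ratios $\widehat V_i/V(x_i)$ lie within $h^{1/4}$ of one, except with probability at most $2k\exp(-ch^{-1/2})\to0$. On that event the second stage uses $(1+o(1))B^*$ runs. The pilot uses $O(k/h)=o(B^*)$ runs.

The sample variances are independent of $f$. Conditional on them, on the same event, the $i$th new average has noise variance at most $1/\rho_i$. The prediction error is then Gaussian with covariance dominated by $c_\rho$. So coverage is at least $q(\rho)\to1$. □

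## 6 Examples

We evaluate the formulas for the input spaces and variance functions used in [10]. The figures are values of integrals, not simulation results.

### 6.1 M/M/1 Queue

Here $\mathcal X=[0.3,0.9]$ and $V(x)=2x(1+x)/(1000(1-x)^4)$. Take a Matérn kernel and uniformly spread points. By Corollary 1, equal allocation multiplies the minimal budget by at least $|\mathcal X|\max V/\int V\approx19.5$. Allocation proportional to $\sqrt V$ multiplies it by at least $\max\sqrt V\cdot\int\sqrt V/\int V\approx2.5$.

With a Gaussian kernel, the optimal run density is proportional to $V(x)/\sqrt{(x-0.3)(0.9-x)}$. The minimal budget is asymptotic to about $17.2\,h^{-2}\log(1/h)$.

### 6.2 A Dimension-flexible Example

On $\mathcal X=[-1,1]^d$ the equilibrium measure is the product of arcsine laws. For every Gaussian kernel,
$$B^*\sim\frac{2^{d+1}}{(d-1)!}\,\frac{L^d}{(\log L)^{d-1}h^2}\int_{\mathcal X}V(x)\prod_{j=1}^d\frac{dx_j}{\pi\sqrt{1-x_j^2}} .$$
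The lengthscales and the process variance do not affect the leading term. For $V(x)=(2-\cos(\sum_jx_j/d))^2$, the integral equals $\frac92-4J_0(1/d)^d+\frac12J_0(2/d)^d$, where $J_0$ is the Bessel function.

## 7 Conclusion

To first order, the design problem for uniform accuracy separates into two parts. The kernel and the input space determine where precision is needed, and the noise variance converts that precision into replications. Sequential sampling gains nothing, and not knowing the variance loses nothing. Uniformly spread precision is optimal under (F) and for $\beta<1$, and it ceases to be optimal exactly when the kernel becomes analytic.

The results assume a known, correctly specified kernel and independent normal noise. They are asymptotic, and convergence should be expected to be slow for infinitely smooth kernels, where $N$ is only polylogarithmic in $1/h$. Second-order terms, estimated hyperparameters and the best constant in $k\lesssim N$ are not treated here.

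## A Proof of Proposition 2

We use two standard results.

- Each $u_a$ is plurisubharmonic and vanishes on $\mathcal X$, and $u_\infty\le\log(1+|z|)+C$ [13, Chapters 4–5]. The required regularity of $\mathcal X$ holds because each of its points is a vertex of a parallelepiped contained in it.
- Let $\Omega\subset\mathbb C^d$ be convex and open, let $\Phi$ be plurisubharmonic on $\Omega$, and let $\lambda$ be a $\bar\partial$-closed $(0,1)$-form with $\int|\lambda|^2e^{-\Phi}<\infty$. Then $\bar\partial G=\lambda$ has a solution with $\int|G|^2e^{-\Phi}(1+|z|^2)^{-2}\le\int|\lambda|^2e^{-\Phi}$. This is Hörmander's theorem [11, Theorem 4.4.2].

### A.1 The Extremal Functions

**Lemma 4.** *For $0<a\le\infty$ and $x_0\in\operatorname{int}\mathcal X$, the limit $p_{a,x_0}$ exists and is a norm. For each $\delta>0$, on some complex neighborhood of $x_0$,*
$$(1-\delta)\,p_{a,x_0}(y)\le u_a(x+iy)\le(1+\delta)\,p_{a,x_0}(y). \tag{A.1}$$
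*The function $w_a$ is continuous on the interior, and $w_a(x)\gtrsim\operatorname{dist}(x,\partial\mathcal X)^{-1/2}$.*

*Proof.* Let $0<t\le1$ and suppose that $x+t(\mathcal X-x')\subset\mathcal X$. Composing competitors with $z\mapsto x+t(z-x')$ gives
$$u_a(x+ity)\le u_{ta}(x+ity)\le u_a(x'+iy). \tag{A.2}$$
For fixed $t<1$, the inclusion holds for all $x,x'$ in a neighborhood $O$ of $x_0$. Let $\phi$ be a smooth probability density supported in $O$, and put $M(y)=\int u_a(x+iy)\phi(x)\,dx$. For $x\in O$ and small $y$,
$$u_a(x+ity)\le M(y)\le u_a(x+iy/t).$$

For a real unit vector $e$, plurisubharmonicity gives $(e\cdot\nabla_x)^2u_a+(e\cdot\nabla_y)^2u_a\ge0$ as distributions. Integrating against $\phi$ shows that the Hessian of $M$ is bounded below near zero. So $M$ agrees almost everywhere with a convex function minus $C|y|^2$. The last display persists for this continuous version, by the sub-mean inequality and the upper semicontinuity of $u_a$.

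Hence $M(0)=0$ and $M(y)=s(y)+o(|y|)$ with $s$ sublinear. Uniformly for $x\in O$,
$$t\,s(y)-o(|y|)\le u_a(x+iy)\le s(y)/t+o(|y|). \tag{A.3}$$
Since $t$ can be arbitrarily close to one, $p_{a,x_0}$ exists and is sublinear. It is even because $u_a(\bar z)=u_a(z)$.

The map $z\mapsto e\cdot z$ sends $\mathcal X$ onto an interval $I$ and $\Omega_a$ into a strip of half-width $a|e|_*$. Composing it with the one-dimensional extremal function gives a competitor for $u_a$. By (6), uniformly in $e$,
$$p_{a,x}(y)\gtrsim|e\cdot y|\operatorname{dist}(e\cdot x,\partial I)^{-1/2}.$$
Thus $p_{a,x}$ is a norm. Moreover, $D(p_{a,x})$ contains a fixed ball and a segment of length $\gtrsim\operatorname{dist}(x,\partial\mathcal X)^{-1/2}$, which gives the lower bound on $w_a$. Finally, (A.3) now implies (A.1), and (A.1) implies continuity. □

### A.2 Counting Functions on a Cube

For a closed cube $Q$ and large $m$, define
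$$\chi(z)=(m/\pi)^{d/2}\int_Qe^{-m(z-s)\cdot(z-s)}\,ds .$$
Then $\chi\ge4^{-d}$ on $Q$, $|\hat\chi(\omega)|\lesssim e^{-|\omega|^2/4m}$, and
$$|\chi(x+iy)|\lesssim m^{d/2}\exp\big(m|y|^2-m\operatorname{dist}(x,Q)^2\big). \tag{A.4}$$

For a norm $p$, let $\mathcal T(Q,p)$ be the space of trigonometric polynomials with period cell $Q$ and frequencies in $mD(p)$. Its dimension is asymptotic to $(2\pi)^{-d}|Q||D(p)|m^d$. The coefficients of $\tau\in\mathcal T(Q,p)$ are bounded by $\|\tau\|_Q$, so
$$|(\tau\chi)(x+iy)|\le m^C\|\tau\|_Q\exp\big(m[p(y)+|y|^2-\operatorname{dist}(x,Q)^2]\big). \tag{A.5}$$

Spaces built on different cubes can be added. Suppose that $U_1,\dots,U_J$ are fixed disjoint open sets and $\|g_j\|_{\mathcal X\setminus U_j}\le e^{-cm}\|g_j\|_\infty$. Then for large $m$,
$$\Big\|\sum_jg_j\Big\|_\infty\ge\tfrac12\max_j\|g_j\|_\infty. \tag{A.6}$$
So the dimensions add, and bounds relative to $\|\cdot\|_\infty$ persist up to constant factors.

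**Lemma 5.** *Let $0<a\le\infty$, let $U\subset\operatorname{int}\mathcal X$ be open, and let $W<\int_Uw_a$. For large integers $m$ there is a space of holomorphic functions on $\Omega_a$, of dimension at least $Wm^d$, on which*
$$\|G\|_{\mathcal X\setminus U}\le e^{-cm}\|G\|_\infty,\qquad\int_{\Omega_a}\frac{|G|^2e^{-2mu_a}}{(1+|z|^2)^2}\le m^C\|G\|_\infty^2 .$$
*For $a=\infty$ this space lies in $\mathcal P_m$.*

*Proof.* Fix a small $\delta>0$. By (A.6) and Riemann sums, it suffices to treat one closed cube $Q\subset U$ inside a neighborhood on which (A.1) holds. Write $p=p_{a,x_0}$. We map $\mathcal T(Q,(1-2\delta)p)$ linearly and injectively into functions with the stated bounds.

Let $\|\tau\|_Q=1$ and $g=\tau\chi$. Choose a smooth cutoff $\theta$ supported in the given neighborhood and equal to one on a complex neighborhood of $Q$. Require also that $|y|^2\le\delta p(y)/2$ on its support. There, (A.1) and (A.5) give
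$$|g|e^{-mu_a}\le m^C\exp\big(-m[\delta p(y)/2+\operatorname{dist}(x,Q)^2]\big).$$
This is at most $m^C$, and it is at most $e^{-c_1m}$ on the support of $\bar\partial\theta$.

Let $G_1$ be the solution of $\bar\partial G_1=g\,\bar\partial\theta$ of least weighted norm, with $\Phi=2mu_a$. It depends linearly on $\tau$, and by Hörmander's theorem its weighted norm is $O(e^{-c_1m})$. So $G=\theta g-G_1$ is holomorphic, with weighted norm at most $m^C$.

By upper semicontinuity, $u_a<c_1/2$ on a bounded complex neighborhood of $\mathcal X$. The unweighted $L^2$ norm of $G_1$ there is exponentially small. Near $Q$ the function $G_1$ is holomorphic, so it is exponentially small on $Q$. Thus $\|G\|_\infty\ge4^{-d}/2$.

By (A.5), $\theta g$ is exponentially small on complex balls of a small fixed radius centered in $\mathcal X\setminus U$. The mean value inequality for $G$ gives the first bound.

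If $a=\infty$, then $\int|G|^2(1+|z|)^{-2m-4}<\infty$. This forces $G\in\mathcal P_m$. □

**Lemma 6.** *Fix a closed cube $Q$, a complex neighborhood $\mathcal N$ of $Q$, a norm $p$ and $\delta>0$. For large $m$ there are at most $(1+\delta)(2\pi)^{-d}|Q||D(p)|m^d$ linear functionals with the following property. If $g$ is holomorphic on $\mathcal N$, satisfies $|g(x+iy)|\le e^{mp(y)}$ there, and is annihilated by the functionals, then $\|g\|_Q\le e^{-cm}$. The functionals are integrals against test functions on $\mathcal N\cap\mathbb R^d$.*

*Proof.* Take a slightly larger concentric cube $Q'\subset\mathcal N$ and $\theta\in C_c^\infty(\operatorname{int}Q')$ equal to one near $Q$. The functionals are the Fourier coefficients of $\theta\chi g$ on $Q'$ at frequencies in $(1+\gamma)mD(p)$, with $\gamma$ small.

For any other frequency $\omega$, choose $y$ of a small fixed length with $\omega\cdot y\le-(1+\gamma)mp(y)$ and $|y|^2\le\gamma p(y)/2$. Put $G(z)=\chi(z)g(z)e^{-i\omega\cdot z}$ and $I(t)=\int\theta(x)G(x+ity)\,dx$. For $0\le t\le1$, (A.4) gives
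$$|G(x+ity)|\lesssim m^{d/2}\exp\big(-m[\gamma t\,p(y)/2+\operatorname{dist}(x,Q)^2]\big).$$
So $I(1)$ is exponentially small. The same holds for $I'(t)=-i\int(y\cdot\nabla\theta)\,G(x+ity)\,dx$, because $\nabla\theta$ vanishes near $Q$. Hence $|I(0)|\le e^{-cm}$, uniformly in $\omega$.

Cauchy estimates at radius $1/m$ and integration by parts also give $|I(0)|\le m^C|\omega|^{-2d-2}$. Take the geometric mean of the two bounds and sum the Fourier series. This shows that $\theta\chi g$ is exponentially small. Finally, $\theta\chi\ge4^{-d}$ on $Q$. □

**Lemma 7.** *Let $\beta\ge1$, $x_0\in\mathcal X$ and $b=m^{1/\beta-1}$. Put $\psi(x)=\prod_j\operatorname{sinc}(b(x_j-x_{0j}))^{m+1}$, where $\operatorname{sinc}t=(\sin t)/t$. Then for $G\in\mathcal P_m$,*
$$\|G\psi\|_{\mathcal H}\le\exp\big((1-1/\beta)\,m\log m+Cm\big)\|G\|_\infty .$$
*Also $|\psi|\le1=\psi(x_0)$. If $\beta>1$, then $\psi\ge e^{-o(m)}$ on $\mathcal X$.*

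*Proof.* Translate so that $x_0=0$. We have $|G|\le\|G\|_\infty e^{mu_\infty}$ and $|\operatorname{sinc}t|\le2/(1+|t|)$. Since $b\le1$, on $\mathbb R^d$ this gives
$$|G\psi|\le\|G\|_\infty(C/b)^m\prod_j(1+b|x_j|)^{-1}.$$
So $\|G\psi\|_{L^2}\le b^{-m}e^{Cm}\|G\|_\infty$. The Fourier transform of $G\psi$ is supported in $|\omega|\lesssim m^{1/\beta}$, where $1/S\le e^{Cm}$. This proves the norm bound. If $\beta>1$, then $b\to0$ and $\psi\ge e^{-Cmb^2}$ on $\mathcal X$. □

### A.3 Completion of the Proof

Throughout, $\delta>0$ is chosen small in terms of $W$.

**Case $\beta<1$.** For (i), take $m=(1-\delta)R$, a closed cube $Q\subset U$, and the functions $\tau\chi$ with $\tau\in\mathcal T(Q,|\cdot|^\circ)$. They have the required concentration by (A.5). For $|\omega|_*\le m$ and any $\gamma>0$, subadditivity of $|\cdot|_*^\beta$ gives
$$\|e^{i\omega\cdot x}\chi\|_{\mathcal H}^2\lesssim\int\exp\Big(-\frac{|\xi|^2}{2m}+(2+\gamma)(m^\beta+|\xi|_*^\beta)\Big)d\xi=e^{(2+\gamma+o(1))m^\beta}.$$
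The last step uses $m^{\beta/(2-\beta)}=o(m^\beta)$. Since $m^\beta=(1-\delta)^\beta L$, a small $\gamma$ gives the norm bound. Add such spaces over disjoint cubes that nearly fill $U$, using (A.6).

For (ii), take $m=(1+\delta)R$. Let $g_0$ be the part of $g$ with frequencies $|\omega|_*\le m$. The Cauchy–Schwarz inequality gives
$$\|g-g_0\|_\infty\le h^{1+c}\|g\|_{\mathcal H},\qquad|g_0(x+iy)|\lesssim\|g\|_{\mathcal H}\,e^{m|y|^\circ}.$$
Cover $\mathcal X$ by finitely many cubes of total volume at most $|\mathcal X|+\delta$. Impose on $g_0$ the conditions of Lemma 6 for each cube. Then $\|g_0\|_\infty\lesssim e^{-cm}\|g\|_{\mathcal H}$, which suffices because $m/L\to\infty$.

**Case $\beta>1$.** For (i), apply Lemma 5 with $a=\infty$ and $m=\lfloor(1-\delta)R\rfloor$, and multiply the resulting polynomials by $\psi$ from Lemma 7. Concentration is preserved because $e^{-o(m)}\le\psi\le1$ on $\mathcal X$. The norm bound holds because $(1-1/\beta)m\log m\sim(1-\delta)L$.

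For (ii), take the kernel of $\Pi_m$ with $m=\lceil(1+\delta)R\rceil$. By (5), its codimension is at most $\dim\mathcal P_m\sim(1+\delta)^dN\int w$. By Lemma 2, $\Delta_m\le h^{1+\delta+o(1)}$.

**Case $\beta=1$.** For (i), apply Lemma 5 with $a=1+\delta$ and $m=\lfloor(1-\delta)R\rfloor$. By (A.2), $w_a\ge a^{-d}w_1$, so the dimension is large enough. Put $g=Ge^{-z\cdot z}$. Then $|g|\asymp|G|$ on $\mathcal X$. Since $u_a\le1$, we have $\int_{\Omega_a}|g|^2\le m^Ce^{2m}\|g\|_\infty^2$. The Paley–Wiener identity for a tube gives
$$\int_{\Omega_a}|g|^2=(2\pi)^{-d}\int|\hat g(\omega)|^2\int_{|y|^\circ<a}e^{-2\omega\cdot y}\,dy\,d\omega .$$
The inner integral is $\gtrsim e^{(2+\delta)|\omega|_*}\gtrsim1/S(\omega)$. So $\|g\|_{\mathcal H}\le h^{\delta/2-1}\|g\|_\infty$, which proves (i).

The map $\Pi_{m_0}$ is injective on the space in (i). Hence $WN\le\dim\mathcal P_{m_0}\lesssim N$ for every $W<\int w$, with a constant independent of $W$. So $w$ is integrable.

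For (ii), we first treat the boundary. By (5) and Lemma 5 with $a=\infty$, there are a compact $\mathcal X_0\subset\operatorname{int}\mathcal X$, independent of $h$, and a subspace $E'\subset\mathcal P_{m_0}$ of codimension at most $\delta N$ on which
$$\|G\|_{\mathcal X\setminus\mathcal X_0}\le e^{-cR}\|G\|_\infty .$$
Cover $\mathcal X_0$ by finitely many nonoverlapping cubes $Q_j\subset\operatorname{int}\mathcal X$. Make them so small that each lies in a neighborhood of some point $x_j$ on which (A.1) holds for $u_1$.

Put $m=(1+2\delta)(1+\delta)R/(1-\delta)$. Require that $\Pi_{m_0}g\in E'$, and impose the conditions of Lemma 6 on each $Q_j$ with $p=p_{1,x_j}$. These are at most $(1+O(\delta))N\int w$ continuous linear conditions.

Suppose that $g$ satisfies them, with $\|g\|_\infty=1$ and $\|g\|_{\mathcal H}\le h^{-1-\delta}$. By Fourier inversion, $g$ extends holomorphically to $\Omega_{1-\delta}$, where $|g|\le C\|g\|_{\mathcal H}\le e^{(1+2\delta)R}$. The definition of $u_{1-\delta}$ and (A.2) give, for $x\in\mathcal X$,
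$$\log|g(x+iy)|\le(1+2\delta)R\,u_{1-\delta}(x+iy)\le(1+2\delta)R\,u_1\big(x+iy/(1-\delta)\big).$$
Near $Q_j$ this is at most $m\,p_{1,x_j}(y)$. So Lemma 6 gives $\|g\|_{\mathcal X_0}\le e^{-cR}$. Outside $\mathcal X_0$,
$$|g|\le|\Pi_{m_0}g|+h^{2-\delta}\le2e^{-cR}+h^{2-\delta}.$$
Together these contradict $\|g\|_\infty=1$. Therefore $\|g\|_\infty\le h^{1+\delta}\|g\|_{\mathcal H}$ on the subspace. □

## B Proofs in Section 5

### B.1 Proof of Theorem 2

Sufficiency in both parts follows from Propositions 1 and 3 and the proof of Theorem 1(b). Necessity in (b) follows from (4) and (11).

For necessity in (a), suppose that an optimal family has $k\lesssim N$ along a subsequence. Use the notation of (8). By Corollary 1, $\int\phi^2d\rho\sim r$. We improve the test function $g_\omega$ in the gaps of the design.

Fix a ball on which $\phi^2$ is bounded below. Partition $\mathbb R^d$ into cubes of side $b/R$. If $b$ is a small constant, at least half of the cubes inside the ball contain no design point. Place the same rescaled smooth bump, with values in $[0,1]$, inside each of these empty cubes. Let $\Psi$ be the sum of the bumps. Then $s=\int\phi^2\Psi$ lies in $[c,1]$.

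For $|\omega|_*\le R$ put $v=\Psi g_\omega$. Its derivatives of order $j$ are $O(R^j)$, so Sobolev interpolation gives $\|v\|_{\mathcal H}^2\lesssim r$. It vanishes at the design points, so $\|v\|_{\rho'}^2\le Cr$.

By dominated convergence, $r^{-1}\big(1/S(\omega+\xi)-|\omega|_*^{2\nu}\big)\hat\phi(\xi)\to0$ in $L^2(d\xi)$, uniformly for $|\omega|_*\le R$. Hence
$$a(\omega)=|\omega|_*^{2\nu}+(1+\delta)r+o(r),\qquad\langle g_\omega,v\rangle_{\rho'}=s\,(a(\omega)-r)+o(r).$$
For a small fixed $t>0$ it follows that
$$\|g_\omega+tv\|_{\rho'}^2\le(1+2ts)\,a(\omega)-2tsr+Ct^2r+o(r)\le(1+ts)^2\big(a(\omega)-c'r\big),$$
where $c'>0$ does not depend on $\delta$. Also $\langle g_\omega+tv,g_\omega\rangle=1+ts$ and $a(\omega)\le4r$. So for $|\omega|_*\le R$ the supremum in (8) is at least $1/a(\omega)+c'/(16r)$.

Now (8), together with (9) for $\theta=1+\delta$, gives
$$1\ge(1+\delta)^{-d/2\nu}(1+3\delta)^{d/2\nu-1}+c'',$$
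with $c''>0$ independent of $\delta$. This is false for small $\delta$. □

### B.2 Proof of Theorem 3

Put $s=R^{\gamma-2}$, and let $\bar x$ be the average of the coordinates of $x$. The design points are at mutual distances $\gtrsim s$. So the corner $\{\bar x<s\}$ contains only $J=O(1)$ of them, say $x_1,\dots,x_J$. Let $T_j$ be the Chebyshev polynomial of degree $j=\lfloor c_1R\rfloor$, and define
$$G(x)=T_j\Big(\frac{1+s-2\bar x}{1-s}\Big)\prod_{i=1}^J|x-x_i|^2 .$$
Then $|G|\le C$ at every design point.

By a volume comparison, some point of $\mathcal X$ with $\bar x\le s/2$ is at distance $\gtrsim s$ from $x_1,\dots,x_J$. At that point the argument of $T_j$ is at least $1+s$. Therefore
$$A:=\|G\|_\infty\gtrsim s^{2J}(1+\sqrt{2s})^j\ge\exp(cR^{\gamma/2}).$$

Apply Lemma 7 with $x_0$ a maximizer of $|G|$, and put $g=G\psi/A$. Then $\|g\|_\infty=1$, and $\|g\|_{\mathcal H}\le h^{-1/2}$ if $c_1$ is small. By Lemma 1 and (3),
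$$h^{-2}\lesssim\|g\|_\rho^2\le h^{-1}+CA^{-2}\rho(\mathcal X).$$
Hence $B\asymp\rho(\mathcal X)\gtrsim A^2h^{-2}$. Since $B^*\asymp h^{-2}R^d\log R$, the theorem follows. □
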